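\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\title{Computing the convex envelope of piecewise polynomial functions on a grid in near-optimal time in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $n^\eps$, the worst-case size of the convex envelope of a nonconvex piecewise polynomial function on a grid with $n$ cells, and the time needed to compute it, for any fixed degree and any fixed number $d$ of variables. On a cubical grid both are $n^{(d+1)/2}$, whereas the general theory of envelopes gives the size bound $n^d$. On an $N_1\times\dots\times N_d$ grid with $N_1\ge\dots\ge N_d$, both are $N_1^dN_2^{d-1}\cdots N_d$. The algorithm (1) conjugates each piece; (2) finds the conjugates that can tie for the maximum, by subdividing projections of the dual space of dimension $1,2,\dots,d$ in turn; and (3) returns the biconjugate as a minimum of formulae that involve at most $d+1$ pieces each. The conjugate and the envelope can then be evaluated exactly at any point in time $O(n^\eps)$. The matching lower bound is attained by continuous piecewise linear-quadratic (PLQ) functions. In particular, the pieces of their envelope cannot be listed in linear time, even in two variables.
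\end{abstract}

\section{Introduction}\label{s:intro}

A nonconvex function is usually given to a computer as a spline or a finite element function, with one polynomial on each cell of a mesh. Its convex envelope is the best convex relaxation available to a global optimization method, and its Legendre--Fenchel conjugate is the basic object of duality. Two questions precede any exact computation of these transforms: how many formulae does the answer contain, and how quickly can they be found?

Linear time is possible in several settings. The discrete conjugate of values sampled on a grid can be computed on a grid of slopes in linear time~\cite{Lucet}, and so can the conjugate of a convex bivariate piecewise linear-quadratic (PLQ) function~\cite{HL}. For a single bilinear term, the form of the envelope is known over convex polygons~\cite{Locatelli} and over nonconvex ones~\cite{GKKK}. Continuing~\cite{KumarL}, Karmarkar and Lucet~\cite{KL} treat nonconvex bivariate PLQ functions by conjugating each piece, taking the maximum, and conjugating again. They announce a linear running time, and raise the extension to three or more variables.

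The difficult step is the maximum. The upper envelope of $n$ semialgebraic functions of $d$ variables has $O(n^{d+\eps})$ faces, by theorems of Halperin and Sharir~\cite{HS} and Sharir~\cite{Sharir}. Algorithms with the corresponding running time are given in~\cite{AAS,AES}; they construct the whole envelope only for $d\le 3$. We know of no better published bound for the conjugate of a piecewise polynomial function, even on a cubical grid. Uniform spacing is known to help for \emph{points}. A triangulation with vertices in an integer grid has linear size, by a volume count, and Erickson~\cite{Erickson} proved that dense point sets in $\R^3$ have Delaunay triangulations of linear size. He also found dense sets with regular triangulations of size $\Omega(n^{4/3})$. These arguments do not cover curved pieces, where the point of contact with a supporting hyperplane moves with the hyperplane.

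We answer both questions for grids in every fixed dimension. For an $N_1\times\dots\times N_d$ grid with $N_1\ge\dots\ge N_d$, put
\begin{equation}\label{eq:Gamma}
n=N_1N_2\cdots N_d,\qquad \Gamma=N_1^dN_2^{d-1}\cdots N_d .
\end{equation}
For a cubical grid, $\Gamma=n^{(d+1)/2}$. We prove three results, the first two for every $\eps>0$.
\begin{enumerate}
\item The convex envelope of a piecewise polynomial function of bounded degree is the minimum of $O(n^\eps\Gamma)$ formulae of bounded size, which can be computed in expected time $O(n^\eps\Gamma)$ (Theorem~\ref{t:main}).
\item After this computation, the conjugate and the envelope can be evaluated exactly at any point in time $O(n^\eps)$ (Theorem~\ref{t:main}).
\item Every triangulation refining the grid carries a continuous PLQ function whose envelope has $\Omega(\Gamma)$ distinct affine pieces (Theorem~\ref{t:lower}).
\end{enumerate}
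The upper bounds require neither continuity across cells nor general position, and they also hold for semialgebraic pieces and quasi-uniform meshes. Table~\ref{tab} lists the exponents. The lower bound shows that the running time announced in~\cite{KL} cannot be linear in the number of input pieces.

\begin{table}[ht]
\centering
\caption{Size of the envelope on a cubical grid with $n$ cells, up to a factor $n^\eps$.}\label{tab}
\medskip
\begin{tabular}{@{}lccccc@{}}\toprule
Number of variables & $1$ & $2$ & $3$ & $4$ & $d$\\ \midrule
Upper bound from~\cite{HS,Sharir} & $n$ & $n^2$ & $n^3$ & $n^4$ & $n^d$\\
Upper and lower bound proved here & $n$ & $n^{3/2}$ & $n^2$ & $n^{5/2}$ & $n^{(d+1)/2}$\\ \bottomrule
\end{tabular}
\end{table}

The exponent has a short explanation. Take a cubical grid of side $N$ and a set of many more than $N^{d-j}$ pieces. For any $j$-dimensional subspace $W$, most of these pieces have distant companions in a direction close to $W$. The slopes at which two companions tie form a hypersurface almost parallel to $W^\perp$. We show that this allows one to subdivide $j$-dimensional projections of the dual space in place of the dual space itself. Reducing the number of pieces from $N^{d-j+1}$ to $N^{d-j}$ then creates about $N^j$ subproblems, and the total is $N^{1+2+\dots+d}$. The subdivisions come from Guth's polynomial partitioning theorem~\cite{Guth}, made algorithmic by Agarwal, Aronov, Ezra and Zahl~\cite{AAEZ}.

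Section~\ref{s:prelim} fixes the notation. Section~\ref{s:struct} establishes the geometric property of the conjugate just described, Section~\ref{s:dom} uses it to subdivide the dual space, and Section~\ref{s:expr} deduces the expression of the biconjugate. Section~\ref{s:examples} constructs the extremal examples, and Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries}\label{s:prelim}

A semialgebraic set has \emph{complexity} at most $b$ if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. The complexity of a function is that of its graph. We fix positive integers $d$ and $\kappa$. The word \emph{bounded} and the symbols $O$, $\Omega$ allow dependence on $d$, $\kappa$, $\eps$ and the auxiliary constants $q$, $D$ introduced below, but never on the grid or the function. We say so explicitly when a constant has to be independent of $D$.

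Let $N_1\ge\dots\ge N_d\ge1$ be integers, with $n\ge 2$ and $\Gamma$ as in~\eqref{eq:Gamma}. We write
\[
Q=[0,N_1]\times\dots\times[0,N_d],\qquad \sigma_0=1,\qquad \sigma_k=N_1\cdots N_k .
\]
A \emph{piece} is a pair $(f_i,P_i)$ together with an \emph{anchor} $z_i\in\prod_k\{0,\dots,N_k-1\}$. Here $P_i$ is a nonempty compact subset of $z_i+[0,\kappa]^d$, and $f_i:P_i\to\R$ is continuous and has complexity at most $\kappa$. We identify a piece with its index. A \emph{grid function} is a function
\[
f=\min_i\,(f_i+I_{P_i}),
\]
where $I_P$ is the indicator function of $P$ and at most $\kappa$ pieces share an anchor. There are at most $\kappa n$ pieces.

A piecewise polynomial function of bounded degree on a uniform rectangular grid becomes a grid function after rescaling the axes, and the cells may be cut into boundedly many simplices. The same holds on a quasi-uniform simplicial mesh of a fixed domain with $n$ cells, with all $N_k=O(n^{1/d})$. The function is PLQ when it is continuous on its domain, the $P_i$ are polytopes and the $f_i$ are quadratic.

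The conjugate is $f^*(s)=\sup_x(s^Tx-f(x))$, so that
\[
f^*=\max_i\varphi_i,\qquad \varphi_i(s)=\max_{x\in P_i}\,(s^Tx-f_i(x)).
\]
Each $\varphi_i$ is finite, convex and Lipschitz. The convex hull of the union of the graphs of the $f_i$ is compact. Hence the convex envelope $\co f$ is lower semicontinuous and equals $f^{**}$, and each of its finite values is attained by a convex combination of points of these graphs; see~\cite{Rock}. For a nonempty set $J$ of pieces we put $f_J=\min_{i\in J}(f_i+I_{P_i})$.

We write $\pi_W$ for the orthogonal projection on a subspace $W$. A \emph{hypersurface} is the zero set of a nonzero polynomial. The \emph{chambers} of a nonzero polynomial are the connected components of the complement of its zero set. We use three known facts.
\begin{itemize}
\item[(F1)] A set defined by a first-order formula of bounded size from sets of bounded complexity has bounded complexity. Such a set has boundedly many connected components, each of bounded complexity, and its boundary lies in a hypersurface of bounded degree. All these objects can be computed~\cite{BPR}.
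\item[(F2)] A nonzero polynomial of degree at most $\Delta\ge1$ on $\R^j$ has $O(\Delta^j)$ chambers, with a constant depending only on $j$~\cite{Warren}.
\item[(F3)] Given $m$ hypersurfaces of degree at most $b$ in $\R^j$ and an integer $D\ge1$, there is a nonzero polynomial of degree at most $D$ each of whose chambers meets at most $C(b,j)\,m/D$ of them~\cite{Guth}. For fixed $b$, $j$, $D$, it can be found in expected time $O(m)$ by the method of~\cite{AAEZ}, recalled in Appendix~\ref{a:partition}.
\end{itemize}
By (F1), each $\varphi_i$ has bounded complexity. By (F1) and Carath\'eodory's theorem, so does $\co f_J$ on its domain when $|J|\le d+1$. Running times refer to the usual real RAM model, in which the operations of (F1) on data of bounded complexity take constant time.

As in~\cite{KL}, we reach the envelope through the conjugate. The steps are the following.
\begin{enumerate}
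\item Compute the conjugate $\varphi_i$ of each piece.
\item Compute a short list of sets $J$ that includes every set of pieces tying for the maximum in $f^*=\max_i\varphi_i$ at some slope, after a perturbation if necessary.
\item Return the minimum of the functions $\co f_J$ over this list.
\end{enumerate}
The next two sections prepare Step 2.

\section{Structure of the conjugate of a grid function}\label{s:struct}

The location of the pieces enters through one inequality.

\begin{proposition}[Monotonicity]\label{p:mono}
If $\varphi_i(s)\ge\varphi_k(s)$ and $\varphi_k(p)\ge\varphi_i(p)$, then
\[
(z_k-z_i)^T(s-p)\le\kappa\sqrt d\,\|s-p\| .
\]
\end{proposition}

\begin{proof}
Let $x\in P_i$ attain $\varphi_i(s)$ and let $y\in P_k$ attain $\varphi_k(p)$. Then
\[
\varphi_i(s)\ge\varphi_k(s)\ge\varphi_k(p)+y^T(s-p)\ge\varphi_i(p)+y^T(s-p)\ge\varphi_i(s)+(y-x)^T(s-p).
\]
Thus $(y-x)^T(s-p)\le0$. The claim follows because $(z_k-z_i)-(y-x)\in[-\kappa,\kappa]^d$.
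\end{proof}

The right-hand side is an error term, and we need to know that it rarely matters. Let $U$ be a finite set of unit vectors. A subspace $W$ is \emph{$\delta$-tangent} to $U$ if there are $u\in U$ and a unit vector $v\in W^\perp$ such that
\begin{equation}\label{eq:tangent}
\dist(u,W)\le\delta\qquad\text{and}\qquad \tilde u^Tv\le\delta\ \text{ for all }\tilde u\in U .
\end{equation}
Estimates for subspaces that almost touch a convex cone are known in integral geometry~\cite{AB}. We prove the version we need directly, with Minty's parametrization of monotone sets~\cite{Minty}.

\begin{proposition}[Tangent subspaces]\label{p:tangent}
Let $1\le j\le d$ and $\eta>0$. There are $\delta>0$, a finite set $\W$ of $j$-dimensional subspaces of $\R^d$, and a probability distribution $\nu$ on $\W$, such that for every finite set $U$ of unit vectors
\[
\nu\{W\in\W: W\text{ is $\delta$-tangent to }U\}\le\eta .
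\]
\end{proposition}

\begin{proof}
If $j=d$, then $W^\perp$ contains no unit vector and there is nothing to prove. Let $j<d$, $\delta\le1/4$ and $\rho=\sqrt\delta$. We first show that a uniformly random $j$-dimensional subspace is $\delta$-tangent to $U$ with probability $O(\rho)$, where the constant depends only on $d$.

For each $\delta$-tangent $W$ choose a pair $(u,v)$ as in~\eqref{eq:tangent}. Any two chosen pairs satisfy
\begin{equation}\label{eq:pairs}
|u^Tv|\le\delta,\qquad u^Tv'\le\delta .
\end{equation}
Let $\mathcal N$ be a maximal $\rho$-separated set of chosen pairs in $\R^{2d}$. Consider the points $(a,b)=(\alpha u,\beta v)$ with $(u,v)\in\mathcal N$ and $\alpha,\beta\in[1,2]\cap\rho\Z$. They are $\rho$-separated, and there are at least $|\mathcal N|/(4\rho^2)$ of them. By~\eqref{eq:pairs}, any two satisfy $(a-a')^T(b-b')\ge-16\delta$, and therefore
\[
\|a-a'\|^2+\|b-b'\|^2\le\|(a+b)-(a'+b')\|^2+32\rho^2 .
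\]
Consequently only $O(1)$ of these points have their sum $a+b$ in a given cube of side $\rho$. The sums have norm at most $4$, so there are $O(\rho^{-d})$ points. Hence $|\mathcal N|=O(\rho^{2-d})$.

For $(u,v)\in\mathcal N$ let $\bar v$ be the unit vector in the direction of $v-(u^Tv)u$. Then $\|v-\bar v\|\le2\delta\le\rho$. By maximality of $\mathcal N$, every $\delta$-tangent $W$ satisfies
\begin{equation}\label{eq:near}
\|\pi_{W^\perp}u\|\le2\rho,\qquad\|\pi_W\bar v\|\le2\rho
\end{equation}
for some $(u,v)\in\mathcal N$. To bound the probability of~\eqref{eq:near} for one pair, we may fix $W$ and let $(u,\bar v)$ be a uniformly random orthonormal pair. The first inequality has probability $O(\rho^{d-j})$. Given $u$, the vector $\bar v$ is uniform on the unit sphere of $u^\perp$, and $W\cap u^\perp$ has dimension at least $j-1$. So the second inequality has conditional probability $O(\rho^{j-1})$. Summing over $\mathcal N$ gives $O(\rho^{2-d}\rho^{d-1})=O(\rho)$.

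It remains to discretize. Partition the orthogonal group into finitely many Borel sets of diameter at most $\delta$ in operator norm, and choose a representative in each. Let $G$ be a Haar-distributed orthogonal matrix, $\hat G$ its representative, and $W_0$ a fixed $j$-dimensional subspace. Let $\nu$ be the law of $\hat GW_0$. If $\hat GW_0$ is $\delta$-tangent to $U$ with the pair $(u,v)$, then $GW_0$ is $2\delta$-tangent with the pair $(u,G\hat G^{-1}v)$. This has probability $O(\sqrt\delta)$, which is at most $\eta$ for small $\delta$.
\end{proof}

We now compare each piece with boundedly many others. The important point is that the same comparisons work at every slope $p$.

\begin{proposition}[Elimination]\label{p:elim}
Let $1\le j\le d$ and let $q$ be a positive integer. There are constants $K$, $\Lambda$ and a probability distribution $\nu$ on a finite set $\W$ of $j$-dimensional subspaces, all depending only on $d,\kappa,j,q$, with the following property. For any set $B$ of at least $\Lambda\sigma_{d-j}$ pieces, one can compute in time $O(|B|\log n)$ sets $S_i\subset B\setminus\{i\}$, $i\in B$, of size at most $K$, such that the regions
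\[
R_i=\{s\in\R^d:\varphi_i(s)>\varphi_k(s)\text{ for all }k\in S_i\}
\]
satisfy this condition: for every $p\in\R^d$, at most half of the pieces $i\in B$ have
\begin{equation}\label{eq:survive}
\nu\{W\in\W:\pi_Wp\in\pi_WR_i\}\ge1/q .
\end{equation}
\end{proposition}

\begin{proof}
Take $\delta$, $\W$, $\nu$ from Proposition~\ref{p:tangent} with $\eta=1/(6q)$, and put $L=\lceil\kappa\sqrt d/\delta\rceil$. The \emph{label} of a piece consists of its anchor modulo $L$ and its rank among the pieces with that anchor. There are at most $\kappa L^d$ labels. Distinct pieces with the same label have anchors at distance at least $L$.

Let $W\in\W$, and tile $W^\perp$ by half-open unit cubes. The tiles meeting $\pi_{W^\perp}Q$ lie in the projection of $Q+[-\sqrt d,\sqrt d]^d$. This projection is a sum of $d$ segments, so its $(d-j)$-dimensional volume is at most
\[
\sum_{E\subset\{1,\dots,d\},\ |E|=d-j}\ \prod_{l\in E}(N_l+2\sqrt d)=O(\sigma_{d-j}).
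\]
(There is a single tile when $j=d$.) Put two pieces of $B$ in the same \emph{bucket} if they have the same label and their anchors project into the same tile. For a large enough constant $\Lambda$, there are at most $\eta|B|$ buckets. Split each bucket into \emph{$W$-groups} of $6q$ pieces and at most one smaller group. There are at most $2\eta|B|$ $W$-groups, and sorting finds them. Let $S_i$ consist of the other pieces that share a $W$-group with $i$ for some $W\in\W$. We may take $K=6q|\W|$.

Fix $p$. In each group choose as \emph{leader} one piece $k$ with the largest value $\varphi_k(p)$. For $i\in B$ put
\[
U_i=\Big\{\frac{z_k-z_i}{\|z_k-z_i\|}:k\in S_i,\ \varphi_k(p)\ge\varphi_i(p)\Big\}.
\]
This set does not depend on $W$. Suppose that the $W$-group of $i$ has a leader $k\ne i$, and that $\pi_Wp=\pi_Ws$ for some $s\in R_i$. We claim that $W$ is $\delta$-tangent to $U_i$.

The leader contributes a vector $u\in U_i$. Since $z_i$ and $z_k$ project into the same tile, $\dist(u,W)\le\sqrt d/L\le\delta$. Moreover $p\notin R_i$, because $\varphi_k(p)\ge\varphi_i(p)$. Thus $v=(s-p)/\|s-p\|$ is a unit vector in $W^\perp$. Proposition~\ref{p:mono} gives $\tilde u^Tv\le\kappa\sqrt d/L\le\delta$ for all $\tilde u\in U_i$, which proves the claim.

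Counting leaders and tangent subspaces separately, we obtain
\[
\sum_{i\in B}\nu\{W:\pi_Wp\in\pi_WR_i\}\le2\eta|B|+\eta|B|=\frac{|B|}{2q}.
\]
Hence at most $|B|/2$ terms of the sum are at least $1/q$.
\end{proof}

\section{Subdivision of the domain of the conjugate}\label{s:dom}

It is convenient to replace ties by strict inequalities. Let $A$ be a set of pieces, each given one of $q$ colours. A nonempty set $J\subset A$ is a \emph{signature} of $A$, with \emph{witness} $s\in\R^d$, if
\[
\varphi_i(s)>\varphi_k(s)\quad\text{for all $i\in J$ and all $k\in A\setminus\{i\}$ with the colour of $i$.}
\]
The members of $J$ have distinct colours, so $|J|\le q$. The witnesses of $J$ form an open set. If $J\subset A'\subset A$, then $J$ is also a signature of $A'$ with witness $s$.

\begin{proposition}[Subdivision in dimension $j$]\label{p:sub}
Let $j$, $q$, $\W$ be as in Proposition~\ref{p:elim}, and let $D\ge2$ be an integer. There are a constant $C$ independent of $D$ and a constant $\Lambda_D$ with the following property. Given a $q$-coloured set $A$ of $m$ pieces, one can compute in expected time $O(m\log n)$ a nonzero polynomial $h_W$ on each $W\in\W$, and a set $A_{W,\tau}\subset A$ for each chamber $\tau$ of $h_W$, such that
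\begin{enumerate}
\item[(i)] $\deg h_W\le CD\log D$;
\item[(ii)] $|A_{W,\tau}|\le Cm(\log D)/D+\Lambda_D\sigma_{d-j}$;
\item[(iii)] if $J$ is a signature of $A$ with witness $s$, and $h_W(\pi_Ws)\ne0$ for all $W\in\W$, then there is $W\in\W$ with $J\subset A_{W,\tau}$, where $\tau$ is the chamber containing $\pi_Ws$.
\end{enumerate}
\end{proposition}

\begin{proof}
The construction has $r$ rounds. Round $t$ produces a nonzero polynomial $g_{t,W}$ of degree at most $D$ on each $W\in\W$. A \emph{$t$-chamber} is a chamber in $\R^d$ of
\[
\prod_{t'\le t}\ \prod_{W\in\W}g_{t',W}\circ\pi_W .
\]
The only $0$-chamber is $\R^d$, and each $t$-chamber lies in a $(t-1)$-chamber. By (F2), for each $t\le r$ there are at most $C_1(rD)^d$ $t$-chambers, with $C_1$ independent of $D$ and $r$. We choose $r\le C_2\log D$, with $C_2$ independent of $D$, so that
\begin{equation}\label{eq:r}
2^{-r}C_1(rD)^d\le1/D .
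\end{equation}
Each $t$-chamber $c$ carries a list $L_t(c)\subset A$, starting from $L_0(\R^d)=A$. We also keep an exceptional set $X$, initially empty. Round $t$ has three steps.
\begin{enumerate}
\item[(a)] Put two pieces in the same \emph{class} if they have the same colour and belong to exactly the same lists $L_{t-1}(c)$. Call a class \emph{large} if it has at least $\Lambda\sigma_{d-j}$ pieces. Add all other classes to $X$.
\item[(b)] Apply Proposition~\ref{p:elim} to each large class, and denote the resulting regions by $R_{t,i}$. For each $W\in\W$, let $Z_{t,i,W}$ be a hypersurface of $W$ containing the boundary of $\pi_WR_{t,i}$. The region $R_{t,i}$ involves at most $K+1$ pieces, so by (F1) the degree of $Z_{t,i,W}$ is bounded independently of $D$. By (F3), choose $g_{t,W}$ so that each of its chambers meets $Z_{t,i,W}$ for at most $C_3m/D$ pieces $i$, with $C_3$ independent of $D$.
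\item[(c)] For each $t$-chamber $c$, choose a point $p_{t,c}\in c$, and let $c^-$ be the $(t-1)$-chamber containing $c$. Let $L_t(c)$ consist of the pieces $i\in L_{t-1}(c^-)$ that lie in a large class and satisfy~\eqref{eq:survive} with $p=p_{t,c}$ and $R_i=R_{t,i}$.
\end{enumerate}
After round $r$, add all the lists $L_r(c)$ to $X$. Put $h_W=\prod_{t\le r}g_{t,W}$ and
\[
A_{W,\tau}=X\cup\{i:\text{for some $t$, $Z_{t,i,W}$ meets the chamber of $g_{t,W}$ containing $\tau$}\}.
\]
Property (i) is immediate. The time bound holds because there are boundedly many rounds, chambers and classes.

We prove (ii). Each list $L_{t-1}(c^-)$ is a union of classes, and step (c) keeps at most half of each class by Proposition~\ref{p:elim}. Hence $|L_t(c)|\le2^{-t}m$. By~\eqref{eq:r}, the final lists add at most $m/D$ pieces to $X$. A round has at most $q\,2^{C_1(rD)^d}$ classes. So the classes that are not large add at most $\Lambda_D\sigma_{d-j}$ pieces over all rounds, where $\Lambda_D=rq\,2^{C_1(rD)^d}\Lambda$. Finally, $|A_{W,\tau}\setminus X|\le rC_3m/D$ by step (b).

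We prove (iii). The witness $s$ lies in a $t$-chamber $c_t$ for each $t\le r$. Let $i\in J\setminus X$. Then $i\notin L_r(c_r)$, so $i\in L_{t-1}(c_{t-1})\setminus L_t(c_t)$ for some $t$. The class of $i$ in round $t$ is large, because $i\notin X$. All pieces of that class have the colour of $i$, and therefore $s\in R_{t,i}$. Put $p=p_{t,c_t}$. Since $i$ was not kept in step (c), the set
\[
\W_i=\{W\in\W:\pi_Wp\in\pi_WR_{t,i}\}
\]
has $\nu(\W_i)<1/q$. Let $W\notin\W_i$. The connected set $\pi_Wc_t$ contains the point $\pi_Ws$ of $\pi_WR_{t,i}$ and the point $\pi_Wp$ of its complement. It therefore meets $Z_{t,i,W}$. It also avoids the zeros of $g_{t,W}$, so it lies in the chamber of $g_{t,W}$ containing $\pi_Ws$. Thus $i\in A_{W,\tau}$ for the chamber $\tau$ of $h_W$ containing $\pi_Ws$. As $|J|\le q$, some $W\in\W$ avoids all the sets $\W_i$, $i\in J\setminus X$. This $W$ satisfies (iii).
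\end{proof}

\begin{remark}
The classes ensure that a piece contributes only one hypersurface to each $W$ in each round, however many lists it belongs to. Their number is exponential in a power of $D$, but it affects only the additive term in (ii).
\end{remark}

We apply Proposition~\ref{p:sub} recursively, increasing $j$ as the sets become smaller.

\begin{theorem}[Search tree]\label{t:tree}
Let the pieces of a grid function be coloured with $q$ colours, and let $\eps>0$. In expected time $O(n^\eps\Gamma)$ one can build a tree with $O(n^\eps\Gamma)$ leaves, each holding boundedly many pieces, such that every signature is contained in a leaf. Moreover, for $s$ outside finitely many hypersurfaces, one can select in time $O(n^\eps)$ a set of $O(n^\eps)$ leaves such that each signature with witness $s$ is contained in one of them. The selection uses $s$ only through tests of membership in sets of bounded complexity.
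\end{theorem}

\begin{proof}
Take $C$ and $\Lambda_D\ge\kappa$ valid in Proposition~\ref{p:sub} for all $j$, and let $w$ be the largest of the sizes $|\W|$. Put
\[
m_k=D\Lambda_D\sigma_k\quad(0\le k\le d),\qquad\lambda=\frac{D}{1+C\log D}.
\]
The root holds all the pieces, of which there are at most $m_d$. A node holding $m\le m_0$ pieces is a leaf. If $m_k<m\le m_{k+1}$, apply Proposition~\ref{p:sub} with $j=d-k$, and give the node one child for each nonempty set $A_{W,\tau}$. By (ii), a child holds at most $m/\lambda$ pieces. By (i) and (F2), there are at most $C'(D\log D)^{d-k}$ children, with $C'$ independent of $D$. We fix $D$ so large that this is at most $\lambda^{d-k+\eps}$ for every $k$, and that $\lambda^\eps\ge\max(2,w)$.

Let $T_k$ be the largest possible sum of the sizes of the nodes in a subtree whose root holds at most $m_k$ pieces. Then $T_0\le m_0$. Consider a subtree whose root holds at most $m_{k+1}=N_{k+1}m_k$ pieces. Its nodes with more than $m_k$ pieces have depth less than $h=\lceil\log_\lambda N_{k+1}\rceil$. Their total size is at most
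\[
\sum_{l<h}\lambda^{l(d-k+\eps)}\,m_{k+1}\lambda^{-l}=O(N_{k+1}^{d-k+\eps}m_k).
\]
Deleting them leaves at most $\lambda^{h(d-k+\eps)}=O(N_{k+1}^{d-k+\eps})$ subtrees, each of total size at most $T_k$. Hence
\[
T_{k+1}+m_{k+1}=O(N_{k+1}^{d-k+\eps})\,(T_k+m_k),
\]
and $T_d=O\big(\prod_{k=1}^dN_k^{d-k+1+\eps}\big)=O(n^\eps\Gamma)$. The expected time is $O(T_d\log n)$, and the logarithm is absorbed by starting from a smaller $\eps$.

Let $s$ avoid the zeros of all the polynomials $h_W\circ\pi_W$ in the tree. Starting at the root, pass from each visited node to its children $A_{W,\tau}$ with $\pi_Ws\in\tau$. There are at most $w$ such children, and the depth is at most $\log_\lambda(\kappa n)$. So $O(n^\eps)$ nodes are visited. By (iii) and induction on the depth, every signature with witness $s$ is contained in a visited leaf. Every signature has a witness of this kind, because its witnesses form an open set.
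\end{proof}

\section{Expression of the biconjugate}\label{s:expr}

The \emph{active set} at $s$ is $J(s)=\{i:\varphi_i(s)=f^*(s)\}$. We call $f$ \emph{generic} if $|J(s)|\le d+1$ for all $s$. The active sets determine the envelope.

\begin{lemma}[Active sets]\label{l:active}
If a family $\mathcal J$ of nonempty sets of pieces includes every active set, then $f^{**}=\min_{J\in\mathcal J}\co f_J$.
\end{lemma}

\begin{proof}
Let $g$ be the minimum. It is lower semicontinuous, and $g\ge f^{**}$ because $f_J\ge f$. Let $x$ lie in the relative interior of $\dom f^{**}$, and take $s\in\partial f^{**}(x)$. Write $x=\sum_k\lambda_kx_k$ and $f^{**}(x)=\sum_k\lambda_kf_{i_k}(x_k)$, with $x_k\in P_{i_k}$, $\lambda_k>0$ and $\sum_k\lambda_k=1$. Then
\[
f^*(s)=s^Tx-f^{**}(x)=\sum_k\lambda_k\big(s^Tx_k-f_{i_k}(x_k)\big)\le\sum_k\lambda_k\varphi_{i_k}(s)\le f^*(s).
\]
So every $i_k$ lies in $J(s)$, and $g(x)\le f^{**}(x)$. At any other point of its domain, $f^{**}$ is the limit of its values along a segment from the relative interior~\cite[Theorem 7.5]{Rock}. Lower semicontinuity of $g$ gives $g\le f^{**}$ there too.
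\end{proof}

Continuous splines are usually not generic, since neighbouring pieces share faces. Adding constants to the pieces removes this difficulty.

\begin{lemma}[Perturbation]\label{l:generic}
For almost every vector $c=(c_i)$, the grid function with pieces $(f_i+c_i,P_i)$ is generic.
\end{lemma}

\begin{proof}
The conjugates become $\varphi_i-c_i$. If $i_0,\dots,i_{d+1}$ are all active at some slope, then $(c_{i_k}-c_{i_0})_{k=1}^{d+1}$ lies in the range of the Lipschitz map $(\varphi_{i_k}-\varphi_{i_0})_{k=1}^{d+1}$ from $\R^d$ to $\R^{d+1}$. This range has measure zero.
\end{proof}

\begin{theorem}[Convex envelope]\label{t:main}
Let $f$ be a grid function and $\eps>0$. In expected time $O(n^\eps\Gamma)$ one can compute a family $\mathcal J$ of $O(n^\eps\Gamma)$ sets of at most $d+1$ pieces such that
\begin{equation}\label{eq:min}
f^{**}(x)=\min_{J\in\mathcal J}\co f_J(x)\qquad\text{for all }x\in\R^d .
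\end{equation}
Each term has bounded complexity. Within the same time one can build a data structure that returns the exact value of $f^*(s)$, or of $f^{**}(x)$, at any point in time $O(n^\eps)$.
\end{theorem}

\begin{proof}
Suppose first that $f$ is generic. Number the pieces by binary strings of a common length $O(\log n)$, at least $d$. For each choice of $d$ positions, colour each piece by its digits in these positions. This gives $O(\log^dn)$ colourings with $q=2^d$ colours. Any $d+1$ or fewer distinct strings are distinguished by some $d$ positions, since we can add positions one at a time so that each increases the number of distinct restrictions. Thus each active set $J(s)$ has distinct colours in some colouring. It is then a signature of that colouring with witness $s$.

Build the tree of Theorem~\ref{t:tree} for each colouring, with $\eps/2$ in place of $\eps$. Let $\mathcal J$ consist of all nonempty subsets of leaves that have at most $d+1$ elements. It includes every active set, so~\eqref{eq:min} follows from Lemma~\ref{l:active}.

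For arbitrary $f$, we run this algorithm on the pieces $f_i+c_i$ with an infinitesimal vector $c$. Appendix~\ref{a:perturb} shows that the time bound is unchanged, and that the resulting family $\mathcal J$ satisfies~\eqref{eq:min} for the perturbed pieces along a sequence of real vectors $c\to0$. The perturbation changes no domain, and it changes the finite values of each side by at most $\|c\|_\infty$. So~\eqref{eq:min} holds for $f$.

To evaluate $f^*$, use the tree for $q=1$. If the maximizing piece at $s$ is unique and $s$ avoids the exceptional hypersurfaces, this piece is among the $O(n^\eps)$ pieces of the selected leaves. We compare their values at $s$. Appendix~\ref{a:perturb} removes the two restrictions on $s$. Finally, $f^{**}(x)=-\inf_s(f^*(s)-x^Ts)$. Lemma~\ref{l:param} in Appendix~\ref{a:param} computes this infimum in time $O(n^{2^d\eps})$, and it remains to rescale $\eps$.
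\end{proof}

In the generic case the bound also holds for connected faces, which is how the size of an envelope is measured in~\cite{HS,Sharir}.

\begin{corollary}[Faces]\label{c:faces}
If $f$ is generic, then the sets $F_J=\{s:J\subset J(s)\}$, $J\ne\emptyset$, have $O(n^\eps\Gamma)$ connected components in total.
\end{corollary}

\begin{proof}
Order $\R^d$ lexicographically by $(\|s\|,s_1,\dots,s_d)$. The closed semialgebraic set $F_J$ has finitely many components, and each has a least point $s_0$. Put $J'=J(s_0)$. Near $s_0$, the set $F_J$ coincides with
\[
F_{J,J'}=\{s:\varphi_i(s)\ge\varphi_k(s)\text{ for all }i\in J,\ k\in J'\}.
\]
Hence $s_0$ is the least point of $F_{J,J'}$ in some open ball. The points with this property form a set of bounded complexity. This set is countable, because the ball can be taken with rational centre and radius. By (F1) it has boundedly many elements. The proof of Theorem~\ref{t:main} shows that there are $O(n^\eps\Gamma)$ active sets $J'$, and each has at most $2^{d+1}$ subsets $J$.
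\end{proof}

\begin{example}
Let $f_i(x)=\|x\|^2/2$. Then $\varphi_i(s)=(\|s\|^2-\dist(s,P_i)^2)/2$, and the sets $F_J$ are the closed faces of the Voronoi diagram of the $P_i$. Consider $n$ compact objects of bounded complexity and diameter in a cube of volume $O(n)$. Suppose that each unit ball meets boundedly many of them, and that no point has more than $d+1$ nearest objects. By Corollary~\ref{c:faces}, their Voronoi diagram has $O(n^{(d+1)/2+\eps})$ faces. For $d=3$ this is nearly quadratic, while the general bound of~\cite{Sharir} is nearly cubic.
\end{example}

\section{Examples}\label{s:examples}

We now construct PLQ functions whose envelope has $\Omega(\Gamma)$ affine pieces. We design the conjugates of the pieces first. In passing from dimension $d-1$ to $d$, we add many new functions. Each is largest on its own short interval of the new variable, where it cuts across every tie found so far. We then stack translated copies of the result.

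\begin{lemma}[Conjugates with many ties]\label{l:ties}
Let $M_1,\dots,M_d$ be positive integers and $\eta>0$. There are a set
\[
B\subset\{0,\dots,dM_1\}\times\prod_{k=2}^d\{0,\dots,M_k-1\},
\]
quadratic polynomials $\theta_b$, $b\in B$, on $\R^d$ with positive definite Hessians, and a set $V\subset\R^d$ of $M_1^dM_2^{d-1}\cdots M_d$ points, such that for each $v\in V$
\begin{enumerate}
\item[(a)] $\|\nabla\theta_b(v)-b\|<\eta$ for all $b\in B$;
\item[(b)] the gradients at $v$ of the polynomials attaining $\max_b\theta_b(v)$ affinely span $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$ take $\theta_b(s)=bs-b^2/2+\alpha s^2$ for $0\le b\le M_1$, with $\alpha>0$ small, and $V=\{b+1/2:0\le b<M_1\}$.

Let $d\ge2$, and take $B'$, $\theta'_b$, $V'$ in dimension $d-1$ with tolerance $\eta/2$. Replace $\theta'_b(s)$ by $\rho\,\theta'_b(s/\rho)$ and $V'$ by $\rho V'$, where $\rho>0$. This preserves (a) and (b), and both $v$ and $\theta'_b(v)$ tend to $0$ with $\rho$ for $v\in V'$. Below, $\alpha>0$ is chosen small, and then $\rho$ is chosen small in terms of $\alpha$.

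Put $M=M_1\cdots M_{d-1}$, and let $a_1,\dots,a_M$ be the points of
\[
\{(d-1)M_1+1,\dots,dM_1\}\times\prod_{k=2}^{d-1}\{0,\dots,M_k-1\}.
\]
None of them lies in $B'$. For $(s,t)\in\R^{d-1}\times\R$ define
\begin{align*}
\psi_b(s,t)&=\theta'_b(s)+2\alpha t^2&&(b\in B'),\\
\psi_{a_l}(s,t)&=a_l^Ts+\|s\|^2+2\alpha t^2+\alpha\big(\tfrac1{16}-(t-l)^2\big)&&(1\le l\le M).
\end{align*}
All the Hessians are positive definite. For $v\in V'$ and $1\le l\le M$ put
\[
\mu(v)=\max_{b\in B'}\theta'_b(v),\qquad
\tau=\tau(v,l)=l+\sqrt{\tfrac1{16}+\big(a_l^Tv+\|v\|^2-\mu(v)\big)/\alpha}.
\]
As $\rho\to0$, we have $\tau\to l+1/4$ and $\mu(v)\to0$. At $(v,\tau)$, the polynomial $\psi_{a_l}$ and the largest of the $\psi_b$, $b\in B'$, all equal $\mu(v)+2\alpha\tau^2$. For $l'\ne l$, the limit of $\psi_{a_{l'}}(v,\tau)-2\alpha\tau^2$ is at most $-\alpha/2$, so $\psi_{a_{l'}}$ is strictly smaller there. By induction, the gradients of the largest $\psi_b$ affinely span the hyperplane with last coordinate $4\alpha\tau$. The gradient of $\psi_{a_l}$ has last coordinate $4\alpha\tau-2\alpha(\tau-l)$, which is different. Thus the polynomials $\psi$ satisfy (b) at the $M|V'|$ distinct points $(v,\tau(v,l))$.

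To stack $M_d$ copies, put $T=4(M+1)$ and $B=(B'\cup\{a_1,\dots,a_M\})\times\{0,\dots,M_d-1\}$. Define
\[
\theta_{(b,k)}(s,t)=\psi_b(s,t-Tk)+kt-Tk^2/2,
\]
and let $V$ consist of the points $(v,\tau(v,l)+Tk)$ with $0\le k<M_d$. It has $MM_d|V'|$ elements, as required. At $t=\tau+Tk$ we have $0<\tau<T/4$. Hence for $k'\ne k$,
\[
(k't-Tk'^2/2)-(kt-Tk^2/2)=(k'-k)\tau-T(k'-k)^2/2\le-T/4 .
\]
The finitely many values of the $\psi_b$ that occur at points of $V$ tend to $0$ with $\alpha$ and $\rho$. So only copy $k$ attains the maximum at $(v,\tau+Tk)$, and (b) holds. At a point of $V$ with first component $v$, the gradient of $\theta_{(b,k')}$ has last coordinate tending to $k'$ as $\alpha\to0$. Its other coordinates are $\nabla\theta'_b(v)$ if $b\in B'$, and $b+2v$ otherwise. This gives (a).
\end{proof}

\begin{theorem}[Lower bound]\label{t:lower}
Let $\mathcal T$ be a triangulation of $Q$ in which each simplex lies in a unit cube of the grid. There is a continuous function $f$ on $Q$, quadratic on each simplex of $\mathcal T$, such that $f^{**}$ coincides on nonempty open sets with $\Omega(\Gamma)$ distinct affine functions. The constant depends only on $d$.
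\end{theorem}

\begin{proof}
If $N_1\le3d$, then $\Gamma$ is bounded and $f=0$ will do. Otherwise put $M_1=\lfloor(N_1-1)/(3d)\rfloor$ and $M_k=\lceil N_k/3\rceil$ for $k\ge2$. For each integer point $b$ of the box in Lemma~\ref{l:ties}, the cube $3b+[0,1]^d$ lies in $Q$. Choose $o\in(0,1)^d$ so that each point $3b+o$ is interior to a $d$-simplex $\Delta_b$ of $\mathcal T$. No unit cube of the grid meets two of these cubes. Hence no simplex of $\mathcal T$ has vertices in two different $\Delta_b$.

Change coordinates by $x\mapsto(x-o)/3$, so that $b$ is interior to $\Delta_b$. Choose $\eta$ so that each $\Delta_b$ contains the open ball of radius $\eta$ about $b$, and apply Lemma~\ref{l:ties}. Then $|V|=\Omega(\Gamma)$. Each conjugate $\theta_b^*$ is a quadratic polynomial. For $v\in V$ put $\ell_v(x)=v^Tx-\max_b\theta_b(v)$. Fenchel's inequality gives
\begin{equation}\label{eq:fenchel}
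\theta_b^*(x)\ge v^Tx-\theta_b(v)\ge\ell_v(x).
\end{equation}
Equality holds throughout exactly when $\theta_b$ attains the maximum at $v$ and $x=\nabla\theta_b(v)$. By (a), this \emph{contact point} is interior to $\Delta_b$.

It remains to join the polynomials $\theta_b^*$ continuously. The simplices $\Delta_b$ are disjoint. So quadratic interpolation at the vertices and edge midpoints of $\mathcal T$ gives a continuous piecewise quadratic function $f_0$ equal to $\theta_b^*$ on $\Delta_b$ for all $b\in B$. Let $\omega$ be the continuous piecewise affine function equal to $0$ at the vertices of these simplices and to $1$ at all other vertices. Since no simplex has vertices in two different $\Delta_b$, the zero set of $\omega$ is exactly $\bigcup_{b\in B}\Delta_b$.

Consider the points of the domain, outside the interiors of the $\Delta_b$, $b\in B$, at which $f_0\le\ell_v$ for some $v\in V$. They form a compact set. This set misses the boundaries of the $\Delta_b$, where $\theta_b^*>\ell_v$. So $\omega$ has a positive lower bound on it. For large $H$, the function $f=f_0+H\omega$ therefore satisfies $f\ge\ell_v$ for all $v\in V$, with equality at the contact points of $v$.

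It follows that $f^{**}=\ell_v$ on the convex hull of these contact points. This hull has nonempty interior by (b), and the functions $\ell_v$ have distinct gradients.
\end{proof}

\begin{corollary}[Optimality]\label{c:opt}
For the function of Theorem~\ref{t:lower}, any description of $f^{**}$ as a minimum, a maximum or a case distinction of functions of bounded complexity has $\Omega(\Gamma)$ terms. The size of~\eqref{eq:min} and the time needed to compute it are therefore optimal up to the factor $n^\eps$.
\end{corollary}

\begin{proof}
If finitely many semialgebraic sets cover a nonempty open set, then one of them contains an open subset of it. So each $\ell_v$ agrees with some term on a nonempty open set. The graph of a term lies in the zero set of a nonzero polynomial in $(x,y)\in\R^d\times\R$ of bounded degree. This polynomial is divisible by $y-\ell_v(x)$ for each such $v$. Hence one term accounts for boundedly many $v$. Finally, $f$ is a grid function when $\mathcal T$ has boundedly many simplices in each cube.
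\end{proof}

\begin{example}
Let $d=2$, and cut each square of an $N\times N$ grid into two triangles. The construction uses one row in three. In such a row, about $N/6$ pieces on the left form a convex chain. Each of about $N/6$ pieces on the right spans a thin flat triangle of the envelope with every consecutive pair of the chain. A continuous PLQ function with $2N^2$ pieces thus has an envelope with about $N^3/108$ or more affine pieces. The growth occurs in the maximum of the conjugates, which is Step 3 of~\cite{KL}.
\end{example}

\begin{example}
For $N_1=n$ and $N_2=\dots=N_d=1$ we have $\Gamma=n^d$. So the exponent $d$ of~\cite{Sharir} cannot be lowered for PLQ functions on arbitrary triangulations. Some assumption on the mesh is needed to reach $(d+1)/2$.
\end{example}

\section{Conclusion}\label{s:conclusion}

On a cubical grid with $n$ cells, the worst-case size of the convex envelope of a piecewise polynomial function is $n^{(d+1)/2}$ up to a factor $n^\eps$, and the envelope can be computed within the same bound. The exponent is already attained by continuous quadratic pieces, and it does not increase with the degree.

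Several questions remain. We do not know whether the factor $n^\eps$ can be replaced by a power of $\log n$. The constants in Proposition~\ref{p:sub} are very large, so the algorithm settles the exponent but is not a practical method. Its output is the formula~\eqref{eq:min} and a search structure; it does not list the incidences between the regions of the envelope. Finally, $\Gamma=\sigma_1\cdots\sigma_d$, and $\sigma_k$ is, up to a constant, the largest number of cells met by a $k$-dimensional affine subspace. It would be useful to know for which nonuniform meshes the corresponding product still bounds the size of the envelope.

\appendix

\section{Computing the partitioning polynomials}\label{a:partition}

We recall the sampling method of~\cite{AAEZ}, because Appendix~\ref{a:perturb} uses its form. Repeated hypersurfaces cause no difficulty in (F3), since they can be made distinct by adding a different hyperplane to each.

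Consider the sets of hypersurfaces of degree at most $b$ that meet a given chamber of a polynomial of degree at most $D$. By (F1), they are semialgebraic sets of bounded complexity in the space of coefficients, so they have bounded VC dimension. By~\cite{VC}, with probability at least $1/2$, a random sample of bounded size estimates the proportion of the $m$ hypersurfaces in each such set to within $1/D$. Guth's theorem provides a polynomial for the sample, and quantifier elimination finds one in constant time. We test it against all $m$ hypersurfaces, with the constant of (F3) increased by one, and draw a new sample if it fails. The accepted polynomial is computed from boundedly many hypersurfaces.

\section{Infinitesimal perturbation}\label{a:perturb}

We use symbolic perturbation in the manner of~\cite{EM}. A semialgebraic condition on $c=(c_1,c_2,\dots)$ holds \emph{eventually} if, for all sufficiently small $c_1>0$, then all sufficiently small $c_2>0$, and so on, it is true. A semialgebraic subset of $\R$ is a finite union of points and intervals. By induction on the number of variables, exactly one of a condition and its negation holds eventually, and finitely many conditions that hold eventually do so together. By Fubini's theorem, they then hold on a set of positive measure in every neighbourhood of $0$. Variables that do not occur in a condition can be ignored.

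A node of the search tree receives only a list of indices from its parent. Each region $R_{t,i}$ depends on boundedly many pieces. By Appendix~\ref{a:partition}, so do the polynomials $g_{t,W}$, their chambers, and the points chosen in the chambers. We make all these choices by fixed semialgebraic rules. Every branching of the algorithm on the pieces $f_i+c_i$ is then a condition of bounded complexity on boundedly many $c_i$. Its eventual truth value can be found in constant time, and we follow that value.

Any finite collection of these decisions agrees with the decisions for some real vectors $c$ arbitrarily close to $0$. By Lemma~\ref{l:generic}, these vectors can be chosen so that the perturbed function is generic. Applied to one complete run, this proves the claim about $\mathcal J$ in Theorem~\ref{t:main}. Applied to the finitely many possible runs truncated after a given number of steps, it shows that the bound on the expected time is unchanged.

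For a query $s$, append $d$ more variables $e=(e_1,\dots,e_d)$ after $c$, and select leaves for the point $s+e$ in the tree with $q=1$. Each test is now a condition of bounded complexity on $s$. For almost all real $(c,e)$ consistent with the construction and with these tests, $s+e$ avoids the exceptional hypersurfaces and $\max_i(\varphi_i(s+e)-c_i)$ is attained only once. The maximizer then lies in a selected leaf. Letting $(c,e)\to0$ shows that $f^*(s)$ is the largest $\varphi_i(s)$ among the selected pieces.

\section{Evaluating the biconjugate}\label{a:param}

A \emph{procedure of cost $T$} for a function $F:\R^k\to\R$ is a deterministic algorithm with at most $T$ steps that uses its argument only through tests of membership in sets of bounded complexity, and ends by naming a function of bounded complexity equal to $F$ at the argument. The evaluation of $f^*$ above is a procedure of cost $O(n^\eps)$, and it gives one for $s\mapsto f^*(s)-x^Ts$. The next lemma is the parametric search of Megiddo~\cite{Megiddo}, in the multivariate form of Toledo~\cite{Toledo}. We include the proof for semialgebraic data.

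\begin{lemma}\label{l:param}
If a convex function $F:\R^d\to\R$ has a procedure of cost $T$, then $\inf F$ can be computed in time $O(T^{2^d})$.
\end{lemma}

\begin{proof}
The function $F_1(y)=\inf_tF(y,t)$ on $\R^{d-1}$ is convex. It is either finite everywhere or identically $-\infty$. We give a procedure of cost $O(T^2)$ for it. Running this procedure at $y=0$ detects the second case, and the lemma follows by induction on $d$.

Given $y$, simulate the procedure for $F$ at $(y,t)$ with $t$ unspecified. Maintain an open interval $I$, initially $\R$, such that $\inf_{t\in I}F(y,t)=F_1(y)$ and all tests simulated so far have constant outcomes on $I$. The outcome of the next test changes at boundedly many values $t_0$. Each of them is a function of $y$ of bounded complexity.

For each such $t_0\in I$ in turn, run the procedure for $F$ at $(y,t_0+h)$ with $h>0$ infinitesimal. It names a formula for $F(y,\cdot)$ just to the right of $t_0$. If this formula is strictly decreasing there, replace $I$ by $I\cap(t_0,\infty)$. Otherwise replace it by $I\cap(-\infty,t_0)$. By convexity and continuity, the infimum over $I$ is unchanged. After $O(T)$ steps, the test has a constant outcome on $I$.

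When the simulation ends, one formula gives $F(y,\cdot)$ on $I$. Each finite endpoint of $I$ is one of the values $t_0$, so the infimum of this formula over $I$ is a function of $y$ of bounded complexity. Every decision made along the way was a test of bounded complexity on $y$.
\end{proof}

\end{document}
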